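# SortFus: Minimax-Optimal Layer Exchange for Submodular Losses with Bounded Partial Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer exchange has been proposed as a way for federated learning to leave poor local minima. We determine the best possible rate of *global* convergence on a nonconvex class, and attain it by exchange. The class consists of the submodular losses on $[0,1]^d$ with partial derivatives bounded by $G$, and each coordinate is treated as a layer. In each of $T$ rounds, each of $N$ clients evaluates the gradient of one fresh sample at up to $Q$ models, and the network averages the results. Gradients have variance at most $\sigma^2$ and bias at most $\zeta$. With $B=Gd$, the minimax error is

$$\Theta\Big(\min\Big\{B,\ \frac BT+\Big[Bd\Big(\frac{\sigma^2}{NT}+\zeta^2\Big)\Big]^{1/3}\Big\}\Big)$$

whenever $Q\ge3T^3$ and $d\ge CT^5\log(2TQ)$, for an absolute constant $C$. The upper bound holds in every dimension and needs no bound on curvature. The lower bound covers all randomized algorithms. In this regime, accuracy $\varepsilon$ takes order $\varepsilon^{-1}$ rounds and $\varepsilon^{-3}$ unbiased samples, whereas both counts are of order $\varepsilon^{-2}$ for Lipschitz convex losses.

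## 1. Introduction

Decentralized federated learning usually combines models by averaging their parameters. FedMR (Hu et al., 2024) and DecFus (Yang et al., 2026) also let models copy layers from one another, with the aim of reaching better minima. DecFus further allows layer-wise weights that are not doubly stochastic.

The theory of DecFus bounds the disagreement among clients and does not address which minimum is reached. It therefore leaves open how fast exchange can find a global minimum, how much exploration this requires, and what is lost with unbalanced weights. Some structure is necessary, since general nonconvex minimization needs exponentially many queries (Nemirovski & Yudin, 1983).

Exchange itself suggests the structure. Convex losses are those for which averaging two models never increases their total loss. Submodular losses are those for which sorting the layers of two models never increases it:

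$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y).\tag{1}$$

Here $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Such losses may be arbitrarily nonconvex in each coordinate and can have exponentially many local minima.

We introduce **Sorted Layer-wise Fusion (SortFus)** for submodular losses with bounded partial derivatives. The contributions are as follows.

- **Accelerated Global Convergence:** SortFus attains the rate in the abstract with at most $3T^3$ models per round, in any dimension. Its optimization term is $B/T$, against $B/\sqrt T$ for the subgradient method of Bach (2019).
- **Matching Lower Bounds:** In high dimension, no algorithm improves the dependence on rounds, samples or bias. In particular, submodular minimization needs more samples than convex minimization under bounded variance, although it has an exact convex relaxation.
- **Cost of Unbalanced Weights:** With exact local gradients, layer-wise weights of skew $\chi$ and client dissimilarity $\sigma_g$ add an error $O((Bd\chi^2\sigma_g^2)^{1/3})$. In high dimension this is tight for methods that see only the weighted aggregate.
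- **Set Functions:** For submodular set functions on $d$ elements with marginals in $[-1,1]$, the optimal error after $T$ rounds of polynomially many value queries is $\Theta(d/T)$, provided $d/\log d$ is at least a sufficiently large multiple of $T^5$.

## 2. Preliminaries and Related Work

A model is a point $x\in[0,1]^d$, and its coordinates are called layers. The target loss is $f$, with minimum $f^*$ on the cube. Client $i$ has sample losses $F_i(x;\xi_i)$ with mean $f_i$. Norms are Euclidean unless marked. Each round has two steps.

- *Local evaluation:* The algorithm announces at most $Q$ models. Each client draws a fresh independent sample $\xi_i$ and computes $\nabla F_i(x;\xi_i)$ at every announced model.
- *Aggregation:* The results are combined across the network.

After $T$ rounds the algorithm outputs a model $\hat x$. Its error is $\mathbb Ef(\hat x)-f^*$.

SortFus needs a shared random seed and one network-wide average per round, which any connected network can compute along a spanning tree. Our lower bounds allow the algorithm to see every client's sample value and gradient at every announced model.

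### 2.1. Related Work

Layer or parameter exchange is used in FedMR, WASH (Fournier et al., 2024) and DecFus.

The convex relaxation of a submodular set function is due to Lovász (1983). Bach (2019) extended it to continuous domains by coupling one-dimensional distributions through their quantiles, and our state space is a discretization of his. Axelrod et al. (2020) reach error $\varepsilon$ with $\tilde O(d/\varepsilon^6)$ function values when the $\ell_\infty$ Lipschitz constant is one. That class is larger than ours, and their bound counts queries rather than rounds.

For integer set functions bounded by $M$, Chakrabarty et al. (2023) use $\tilde O(d^{1/3}M^{2/3})$ rounds. Exact minimization needs $\tilde\Omega(d^{1/3})$ rounds for polynomially bounded functions (Chakrabarty et al., 2021), and $\Omega(d/\log d)$ rounds in general (Chakrabarty et al., 2022). Stobbe & Krause (2010) obtain acceleration for explicitly decomposed functions. To our knowledge, matching dimension-free bounds were not known for black-box losses, for either rounds or samples.

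For Lipschitz convex losses in high dimension, parallel queries do not improve the $1/\sqrt T$ rate (Nemirovski, 1994; Woodworth et al., 2018). Accelerated randomized smoothing pays a factor $d^{1/4}$ (Duchi et al., 2012). We use the same smoothing idea and show that bounded partial derivatives and submodularity remove this factor. The accelerated iteration is that of Lan (2012).

Our lower bounds borrow three devices: hidden random partitions (Feige et al., 2011), maxima over suffixes (Chakrabarty et al., 2021), and samples that reveal a signal only rarely (Arjevani et al., 2023). The last work also studies several queries per sample.

## 3. Motivation

Two questions guide the design.

- In which variables does exchange make the problem convex?
- How much of the population should explore?

For the first question, take $f(x)=x(1-x)$. Averaging its two minimizers gives its maximizer, whereas copying one of them at random preserves the optimal loss. Copying forms a convex combination of *histograms* of layer values. With several layers, the histograms must be assembled into models, and (1) says to do so by sorting. The mean loss of the sorted population is convex in the histograms. This is Bach's relaxation.

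For the second question, gradients can compare two wells only if some models lie between them. Suppose that, in each layer, a fraction of about $1/K$ of the population is spread across $[0,1]$. This costs $O(B/K)$ in loss. A gradient error of size $v$ may concentrate on the exploring layers, where it costs $O(v\sqrt{dK})$. Balancing the two costs gives $(Bdv^2)^{1/3}$. Our lower bound shows that this trade-off belongs to the problem itself.

## 4. Methodology

### 4.1. Overview of SortFus

SortFus stores one cumulative histogram per layer. It mixes histograms by exchange, assembles sorted populations, and averages gradient information across clients. Fix an integer $K\ge1$ and put $M=K^2+2K$. The state space is

$$\mathcal S=\{q\in\mathbb R^{d\times K}:\ 0\le q_{r,1}\le\dots\le q_{r,K}\le K^2\ \text{ for all }r\}.$$

Its diameter is $D=\sqrt{dK^5}$.

### 4.2. Sorted Populations

Given $q\in\mathcal S$, draw independent offsets $a_r$ uniformly from $[0,K]$. Define

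$$p_{r,c}=q_{r,c}+c-1+a_r,\qquad x_r(u)=\frac1K\sum_{c=1}^K\min\{1,(u-p_{r,c})_+\}.\tag{2}$$

For each $r$, the intervals $[p_{r,c},p_{r,c}+1)$ are disjoint and lie in $[0,M]$. During the $c$-th interval, layer $r$ moves from $(c-1)/K$ to $c/K$. For $c<K$, it then rests at $c/K$ for time $q_{r,c+1}-q_{r,c}$.

Draw $\omega$ uniformly from $[0,1)$. The *population* is $x^j=x(j+\omega)$, $j=0,\dots,M-1$. It is sorted in every layer, and its expected mean loss is

$$\Phi(q)=\frac1M\,\mathbb E\int_0^Mf(x(u))\,du.$$

### 4.3. Layer-wise Gradient Aggregation

Let $j(r,c)$ be the unique index with $j(r,c)+\omega\in[p_{r,c},p_{r,c}+1)$. This member explores cell $c$ of layer $r$. Given vectors $g(x^j)\in\mathbb R^d$, define the array

$$\mathcal G[g]_{r,c}=-\frac{g_r(x^{j(r,c)})}{MK}.\tag{3}$$

The step size $\eta$ is set by

$$\Lambda=\frac{4G}{MK^2},\qquad \nu=\frac{B/\sqrt K+\sigma\sqrt{dK/N}}{D},\qquad \eta=\min\Big\{\frac1{4\Lambda},\frac{D}{\nu T^{3/2}}\Big\}.$$

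**Algorithm 1** SortFus

1. Set $q^0=z^0=0$.
2. For $t=1,\dots,T$, with $\alpha_t=2/(t+1)$:
   - *Exchange:* set $y^t=(1-\alpha_t)q^{t-1}+\alpha_tz^{t-1}$.
   - *Sort:* draw $K$ independent populations from $y^t$.
   - *Average:* let $\hat g^t$ be the mean of $\mathcal G[\nabla F_i(\cdot\,;\xi_i)]$ over clients and populations.
   - *Descend:* let $z^t$ be the projection of $z^{t-1}-\eta t\hat g^t$ onto $\mathcal S$.
   - *Exchange:* set $q^t=(1-\alpha_t)q^{t-1}+\alpha_tz^t$.
3. Output a uniformly random member of a fresh population drawn from $q^T$.

The projection is one bounded isotonic regression per layer. A round uses $KM\le3K^3$ models.

## 5. Convergence Analysis

This section states the results, and Appendix A proves them. The following conditions hold at every point of the cube.

**Assumption 5.1** (Submodularity). The loss $f$ is $C^2$ in a neighborhood of the cube, $\partial_r\partial_sf\le0$ for $r\ne s$, and $|\partial_rf|\le G$.

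**Assumption 5.2** (Bounded Bias). We have $\mathbb E\nabla F_i(x;\xi_i)=\nabla f_i(x)$ and $\|\frac1N\sum_i\nabla f_i(x)-\nabla f(x)\|\le\zeta$.

**Assumption 5.3** (Bounded Variance). We have $\mathbb E\|\nabla F_i(x;\xi_i)-\nabla f_i(x)\|^2\le\sigma^2$.

**Remark 1.** The sign condition is equivalent to (1). The usual objective $f=\frac1N\sum_if_i$ has $\zeta=0$. The local losses need not be submodular or similar to each other. Every model has error at most $B=Gd$.

Write

$$v^2=\frac{\sigma^2}{NT}+\zeta^2,\qquad K_*=\Big(\frac{B^2}{dv^2}\Big)^{1/3},\qquad \varepsilon_*=\min\Big\{B,\frac BT+\frac B{K_*}\Big\},$$

with $K_*=\infty$ if $v=0$. Then $\varepsilon_*$ is the rate in the abstract.

**Lemma 5.4.** *Under Assumption 5.1, $\Phi$ is convex and $\Lambda$-smooth on $\mathcal S$. Moreover, $\Lambda D^2\le4BK$ and $\min_{\mathcal S}\Phi\le f^*+5B/K$.*

**Lemma 5.5.** *Under Assumption 5.1, a population drawn from $q$ satisfies $\mathbb E\,\mathcal G[\nabla f]=\nabla\Phi(q)$ and $D\|\mathcal G[\nabla f]\|\le B$. For arbitrary vectors $e(x^j)$,*

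$$D^2\|\mathcal G[e]\|^2\le dK\cdot\frac1M\sum_j\|e(x^j)\|^2.\tag{4}$$

**Theorem 5.6** (Upper Bound). *Let Assumptions 5.1–5.3 hold. SortFus with $K=\max\{1,\lfloor\min(T,K_*)\rfloor\}$ uses at most $3T^3$ models per round and has error at most $56\,\varepsilon_*$.*

The lower bound uses two constructions. Below, $c,C>0$ are absolute constants. The first construction forces an algorithm to discover the loss one level at a time.

**Proposition 5.7.** *Let $d\ge CT^5\log(2TQ)$. Every randomized algorithm has error at least $B/(64T)$ on some loss satisfying Assumption 5.1, even with exact values and gradients.*

The second hides a minimum of depth about $B/K$ behind a very small change in the gradient.

**Proposition 5.8.** *Let $K\ge1$ be an integer and $d\ge8K^2$. There are a fixed smooth function $f_0$ and random smooth functions $f,\Delta$ such that $f$ satisfies Assumption 5.1 and*

$$\|\nabla\Delta\|^2\le\frac{B^2}{dK^3}\quad\text{everywhere}.$$

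*For each fixed $x$ in the cube, with probability at least $1-2Ke^{-cd/K^5}$, both of the following hold:*

- *$f-\Delta=f_0$ in a neighborhood of $x$;*
- *$f(x)-f^*\ge B/(22K)$.*

**Theorem 5.9** (Lower Bound). *Let $d\ge CT^5\log(2TQ)$. For all $N,G,\sigma,\zeta$, every randomized algorithm has error at least $c\,\varepsilon_*$ on some instance satisfying Assumptions 5.1–5.3.*

**Remark 2.** The cube root arises because Assumption 5.3 lets the variance move between layers as the model moves. If each layer separately has variance at most $\sigma^2/d$, then (3) shows that $\sigma\sqrt{dK/N}$ can be replaced by $\sigma\sqrt{d/N}$ in $\nu$. For $\zeta=0$ and $K=T$, the same proof then gives error $O(B/T+\sigma\sqrt{d/(NT)})$.

## 6. Consequences

### 6.1. Aggregation without Double Stochasticity

Row-stochastic mixing generally produces a weighted mean of the clients. Define the skew of a probability vector $\pi$ by $\chi(\pi)^2=\frac1N\sum_i(N\pi_i-1)^2$.

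**Corollary 6.1.** *Consider exact local gradients, with $f=\frac1N\sum_if_i$ satisfying Assumption 5.1 and $\frac1N\sum_i\|\nabla f_i-\nabla f\|^2\le\sigma_g^2$. Define $\varepsilon_*$ with $v=\chi\sigma_g$.*

1. *SortFus has error at most $56\varepsilon_*$ if each layer of each gradient is aggregated with its own weights of skew at most $\chi$. The weights may be chosen adaptively.*
2. *Let $d\ge CT^5\log(2TQ)$ and fix $\pi$ of skew $\chi>0$. Every algorithm that sees only $\sum_i\pi_i\nabla f_i$ has worst-case error at least $c\varepsilon_*$.*

*Proof.* The aggregation error in layer $r$ is $\frac1N\sum_i(N\pi_{r,i}-1)(\partial_rf_i-\partial_rf)$. By Cauchy–Schwarz, the error vector has norm at most $\chi\sigma_g$. The proof of Theorem 5.6 allows arbitrary errors of this size.

For the second part, follow the proof of Theorem 5.9 with $\sigma=0$ and $\zeta=\chi\sigma_g$, taking $f_i=f-(N\pi_i-1)\Delta/\chi^2$. These losses have mean $f$, weighted mean $f-\Delta$, and dissimilarity $\|\nabla\Delta\|^2/\chi^2\le\sigma_g^2$. ∎

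### 6.2. Parallel Minimization of Set Functions

**Corollary 6.2.** *For submodular set functions on $d$ elements with all marginals in $[-1,1]$, $T$ rounds of $O(dT^5)$ value queries achieve expected error $O(d/T)$. If $d\ge CT^5\log(2TQ)$, then $T$ rounds of $Q$ queries have worst-case expected error at least $d/(64T)$.*

*Proof.* The multilinear extension satisfies Assumption 5.1 with $G=1$. Round a model independently to a set and compute all marginals at that set. This takes $d+1$ queries and gives an unbiased gradient with variance at most $d$. Apply the proof of Theorem 5.6 with $N=T^2$ independent repetitions, and round the output independently.

For the lower bound, restrict the unsmoothed function $(n/2)h$ of Appendix A.2.2 to $\{0,1\}^d$. The good point used there is a vertex, so the same argument applies. ∎

## 7. Conclusion

For high-dimensional submodular losses with bounded partial derivatives, exchanging layers and averaging gradients is optimal in rounds, samples and tolerance to bias, provided each sample can be evaluated at $3T^3$ models.

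Several questions remain. With one model per sample, our lower bound holds but we have no matching upper bound. The hard instances have curvature that grows with $T$, so a fixed smoothness bound may allow faster rates. We do not optimize the dependence on network topology. The results concern scalar layers and sorting, and make no claim about deep-network losses or the cosine-similarity rule of DecFus.

## A. Appendix

### A.1. Proof of Theorem 5.6

#### A.1.1. The Idea of the Proof

The Hessian of $\Phi$ is a graph Laplacian, so its norm is at most twice its largest diagonal entry. A single random offset controls each diagonal entry. Smoothing therefore costs no factor depending on $d$, and an accelerated method applies.

#### A.1.2. Proof of Lemmas 5.4 and 5.5

The kinks in (2) are met with probability zero, so dominated convergence allows differentiation under the expectation. For $q\in\mathcal S$,

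$$\partial_{r,c}\Phi(q)=-\frac1{MK}\,\mathbb E\int_0^1\partial_rf\Big(\frac{c-1+w}K,\ x_{-r}(p_{r,c}+w)\Big)\,dw.\tag{5}$$

The first argument is layer $r$, and $x_{-r}$ collects the other layers. For the same reason, (5) is continuously differentiable in the interior of $\mathcal S$. The Hessian has three properties there.

1. *Its off-diagonal entries are nonpositive.* Expression (5) does not involve $q_{r,c'}$ for $c'\ne c$. Increasing $q_{s,c'}$ with $s\ne r$ weakly lowers $x_s$. This weakly raises $\partial_rf$, and so weakly lowers (5).
2. *Its rows sum to zero.* Expression (5) depends on $q$ only through differences of entries.
3. *Its diagonal entries are at most $2G/(MK^2)$.* Integrating over $a_r$ last writes (5) as $\frac1K\int_0^K\psi(q_{r,c}+a)\,da$, where $\psi$ is continuous and $|\psi|\le G/(MK)$. The derivative in $q_{r,c}$ is $(\psi(q_{r,c}+K)-\psi(q_{r,c}))/K$.

By Gershgorin's theorem, all eigenvalues lie in $[0,\Lambda]$. Convexity and smoothness extend to $\mathcal S$ by continuity. Also $\Lambda D^2=4BK^3/M\le4BK$.

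Round a minimizer of $f$ down to a grid point $(k_r/K)_r$, which has loss at most $f^*+B/K$. Set $q_{r,c}=0$ for $c\le k_r$ and $q_{r,c}=K^2$ otherwise. Then $x(u)$ equals this grid point whenever $2K\le u\le K^2$. The other times form a fraction at most $4/K$ of $[0,M]$, and there $f\le f^*+B$. This proves Lemma 5.4.

Given the offsets, $j(r,c)+\omega-p_{r,c}$ is uniform on $[0,1)$. Comparing (3) with (5) gives unbiasedness. Next,

$$D^2\|\mathcal G[\nabla f]\|^2\le dK^5\cdot\frac{dKG^2}{M^2K^2}\le B^2.$$

For each $r$, the map $c\mapsto j(r,c)$ is injective. Hence $\|\mathcal G[e]\|^2\le(MK)^{-2}\sum_j\|e(x^j)\|^2$. Multiplying by $dK^5$ and using $M\ge K^2$ gives (4). ∎

#### A.1.3. Detailed Proof of Theorem 5.6

If $K_*<1$, then $\varepsilon_*=B$ and there is nothing to prove. Assume $K_*\ge1$, so that $K\le\min(T,K_*)$.

We use only the following property of the gradients. At each announced model, the aggregate equals $\nabla f$ plus two errors. The first has mean zero and second moment at most $\sigma^2/N$, given the past and the announced models. The second is arbitrary, with norm at most $\zeta$.

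By Lemma 5.5, we can write $\hat g^t=\nabla\Phi(y^t)+n^t+b^t$, where, given the past,

$$\mathbb En^t=0,\qquad \mathbb E\|n^t\|^2\le\nu^2,\qquad D\|b^t\|\le\zeta\sqrt{dK}.$$

Independence of the $K$ populations gives the term $B/\sqrt K$ in $\nu$. The other bounds follow from (4) and convexity of the squared norm, so they need no independence between models.

Let $q^*$ minimize $\Phi$ on $\mathcal S$. Put $E_t=\Phi(q^t)-\Phi(q^*)$, $A_t=t(t+1)/2$ and $\delta_t=z^t-z^{t-1}$. Since $q^t-y^t=\alpha_t\delta_t$, smoothness and convexity give

$$E_t\le(1-\alpha_t)E_{t-1}+\alpha_t\langle\nabla\Phi(y^t),z^t-q^*\rangle+\tfrac12\Lambda\alpha_t^2\|\delta_t\|^2.$$

Multiplying by $A_t$ yields

$$A_tE_t-A_{t-1}E_{t-1}\le t\langle\nabla\Phi(y^t),z^t-q^*\rangle+\Lambda\|\delta_t\|^2.$$

The optimality condition of the projection gives

$$t\langle\hat g^t,z^t-q^*\rangle\le\frac{\|z^{t-1}-q^*\|^2-\|z^t-q^*\|^2-\|\delta_t\|^2}{2\eta}.$$

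Young's inequality gives

$$-t\langle n^t+b^t,z^t-q^*\rangle\le-t\langle n^t,z^{t-1}-q^*\rangle+\eta t^2\|n^t\|^2+\frac{\|\delta_t\|^2}{4\eta}+t\zeta\sqrt{dK}.$$

Add the last three inequalities. The total coefficient of $\|\delta_t\|^2$ is nonpositive because $\eta\le1/(4\Lambda)$. Summing over $t$ and taking expectations,

$$A_T\,\mathbb EE_T\le\frac{D^2}{2\eta}+\eta T^3\nu^2+A_T\zeta\sqrt{dK}.$$

By the choice of $\eta$,

$$\mathbb EE_T\le\frac{4\Lambda D^2}{T^2}+\frac{3D\nu}{\sqrt T}+\zeta\sqrt{dK}.$$

The output has expected loss $\mathbb E\Phi(q^T)$. By Lemma 5.4 and $K\le T$, its error is at most

$$\frac{5B}K+\frac{16BK}{T^2}+\frac{3B}{\sqrt{KT}}+\Big(\frac{3\sigma}{\sqrt{NT}}+\zeta\Big)\sqrt{dK}\ \le\ \frac{24B}K+4v\sqrt{dK}.$$

Since $K\le K_*$, we have $v\sqrt{dK}\le B/K$. Since $K\ge\frac12\min(T,K_*)$, the error is at most $28B/K\le56\varepsilon_*$. ∎

### A.2. Proof of Theorem 5.9

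#### A.2.1. The Idea of the Proof

Both constructions depend on the means of $x$ over hidden random blocks. A model chosen without knowledge of the blocks gives them nearly equal means. At such models, the loss agrees with a function that reveals little.

We use Hoeffding's inequality (1963): the mean of $n$ numbers sampled without replacement from a list in $[0,1]$ deviates from the list mean by at least $t$ with probability at most $2e^{-2nt^2}$. Submodularity comes from the following case of a theorem of Topkis (1978).

**Lemma A.1.** *Let $\mathcal L\subset\mathbb Z^k$ be finite and closed under $\wedge$ and $\vee$. Let $\varphi(x,\lambda)$ be a sum of affine functions of $x$, functions of a single $\lambda_i$, and terms $-a(\lambda_i)x_r$ with $a$ nondecreasing. Then $h(x)=\min_{\lambda\in\mathcal L}\varphi(x,\lambda)$ satisfies (1) on $\mathbb R^d$.*

*Proof.* Each term satisfies (1) jointly in $(x,\lambda)$. If $\lambda,\lambda'$ attain the minimum at $x,x'$, then

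$$h(x\wedge x')+h(x\vee x')\le\varphi(x\wedge x',\lambda\wedge\lambda')+\varphi(x\vee x',\lambda\vee\lambda')\le h(x)+h(x').\qquad∎$$

Averaging translates of a function preserves (1) and coordinatewise Lipschitz bounds. We use this to make the instances smooth.

#### A.2.2. Proof of Proposition 5.7

**Construction.** Put $m=T+1$, $n=\lfloor d/(2m)\rfloor$, $\gamma=1/(4m^2)$ and $\beta=\gamma/16$. Partition the first $2mn$ coordinates uniformly at random into blocks $P_j^+,P_j^-$ of size $n$, for $j=1,\dots,m$. The two blocks with index $j$ form *level* $j$.

Let $Y_j^\pm$ be the mean of $x_r-\frac12$ over $P_j^\pm$. Set $Y_{m+1}^\pm=0$ and $Z_j^\pm=Y_j^\pm+Y_{j+1}^\pm$ for $j\le m$. Define

$$H_t=\sum_{j<t}\sum_\pm|Z_j^\pm|+\sum_{j=t}^m\sum_\pm Z_j^\pm+\gamma(m+1-t)^2\qquad(1\le t\le m+1),$$

$$h=Y_1^--Y_1^++2m-1-\max_tH_t.$$

The last maximum equals the maximum of $\sum_{j,\pm}s_j^\pm Z_j^\pm+\gamma\ell^2$ over signs $s_j^\pm\in\{-1,1\}$ and $\ell\in\{0,\dots,m\}$, subject to $s_j^\pm=1$ for $j>m-\ell$. This index set is closed under $\wedge$ and $\vee$. By Lemma A.1, $h$ is submodular. Its slope in each coordinate is at most $2/n$ in absolute value.

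**The gap.** At the indicator vector of $\bigcup_jP_j^+$, we have $H_{m+1}=2m-1$, so $h\le-1$.

Throughout the cube, $1-|Z_j^\pm|\ge|Y_j^\pm-Y_{j+1}^\pm|$ for $j<m$, and $|Z_m^\pm|\le\frac12$. Also $H_t\le\sum_{j,\pm}|Z_j^\pm|+\frac14$. Telescoping gives

$$h(x)\ge Y_m^--Y_m^+-\tfrac14.\tag{6}$$

Thus a good model must separate the two blocks of the last level.

**Hiding.** Fix $1\le k\le m$. Suppose that some $\alpha$ satisfies $|Y_j^\pm-\alpha|\le\beta$ for all $k\le j\le m$. We claim that

$$\max_tH_t=\max\{H_1,\dots,H_k,H'\},\qquad H'=\sum_{j<k}\sum_\pm|Z_j^\pm|-\sum_{j=k}^m\sum_\pm Z_j^\pm.\tag{7}$$

The increments of $H$ are

$$H_{j+1}-H_j=c_j-\gamma(2(m-j)+1),\qquad c_j=2\sum_\pm(-Z_j^\pm)_+.$$

With $A=(-\alpha)_+$, we have $|c_j-8A|\le8\beta$ for $k\le j<m$, and $|c_m-4A|\le4\beta$.

Suppose the increment at some $k\le j<m$ is nonnegative. For $j<j'<m$, we have $c_{j'}\ge c_j-\gamma$, while the subtracted term falls by at least $2\gamma$. Moreover, $c_m\ge c_j/2-8\beta\ge\gamma$. Hence all later increments are nonnegative, and $\max_{t\ge k}H_t=\max\{H_k,H_{m+1}\}$.

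If $\alpha\le-\beta$, then $Z_j^\pm\le0$ for all $j\ge k$, so $H_{m+1}=H'$. Otherwise $c_j\le16\beta=\gamma$ for all $j\ge k$, so $H'\le H_{m+1}\le H_k$. This proves (7).

Let $h_k$ be $h$ with its maximum replaced by the right side of (7). Since $\sum_{j\ge t}Z_j^\pm=Y_t^\pm+2\sum_{j>t}Y_j^\pm$, the levels above $k$ enter $h_k$ only through the sum of all their coordinates. Thus $h_k$ is determined by levels $1,\dots,k$.

**Simulation.** Convolve $h$ and every $h_k$ with one fixed smooth density supported in $\{\|x\|_\infty\le\beta/4\}$, and mark the results by tildes. This changes $h$ by at most $m\beta$. The loss $f=(Gn/2)\tilde h$ satisfies Assumption 5.1.

Fix the algorithm's randomness, and simulate it by answering round $t$ with $(Gn/2)\tilde h_t$. Regard the output as a model announced in round $m$. The models of round $t$ then depend only on the levels below $t$. Given those levels, the remaining blocks form a uniform partition of the remaining coordinates.

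For each such model, let $\alpha$ be the mean of $x_r-\frac12$ over these remaining coordinates. By Hoeffding's inequality, $|Y_j^\pm-\alpha|\le\beta/2$ holds for all rounds $t$, all their models and all $t\le j\le m$, except with probability at most

$$4m(TQ+1)e^{-n\beta^2/2}\le\tfrac12.$$

On this event, (7) gives $\tilde h=\tilde h_t$ near every model of round $t$. By induction, the real and simulated runs coincide. By (6), the output exceeds the minimum of $\tilde h$ on the cube by at least $\frac34-\beta-2m\beta\ge\frac12$.

The error, averaged over partitions, is therefore at least $Gn/8\ge B/(64T)$. Some fixed partition has at least this error. ∎

#### A.2.3. Proof of Proposition 5.8

**Construction.** Let $n$ be the largest multiple of $4K$ not exceeding $d/K$, so that $n\ge d/(2K)$. Fix $K$ disjoint groups of $n$ coordinates. Put

$$\kappa=\frac1{4K},\qquad\tau=\frac1{16K},\qquad y_i=\frac34-(2i-1)\kappa\quad(1\le i\le K).$$

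In group $i$, choose a uniformly random subset $A_i$ of size $y_in$. Let $u_i$ and $w_i$ be the means of $x$ over $A_i$ and over the rest of the group. Write

$$s_i=y_iu_i+(1-y_i)w_i,\qquad e_i=u_i-w_i.$$

The group mean $s_i$ does not depend on $A_i$.

For $1\le k\le2K$, let $i(k)=\lceil k/2\rceil$. Set

$$(\rho_k,b_k)=\begin{cases}(y_{i(k)}+\kappa,\ 0),&k\text{ odd},\\(y_{i(k)}-\kappa,\ 1),&k\text{ even}.\end{cases}$$

The sequence $\rho_k$ is nonincreasing and runs from $\frac34$ to $\frac14$. For $0\le j\le l\le2K$, define

$$\Psi_{j,l}=\sum_{k\le l}\rho_k(u_{i(k)}-b_k)+\sum_{k\le j}(1-\rho_k)(w_{i(k)}-b_k)-\tau(l-j),$$

$$h=\sum_is_i-\max_{j\le l}\Psi_{j,l}.$$

Lemma A.1, with $\lambda=(j,l)$, shows that $h$ is submodular. Since $\rho_{2i-1}+\rho_{2i}=2y_i$, every coordinate slope of $\Psi_{j,l}$ lies in $[0,2/n]$. Hence every slope of $h$ lies in $[-1/n,1/n]$.

At the indicator vector $x^\circ$ of $\bigcup_iA_i$, the choice $(j,l)=(0,2K)$ gives

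$$h(x^\circ)\le-K\kappa+2K\tau=-\tfrac18.\tag{8}$$

**Balanced models expose only one group.** Put

$$z_k=\rho_ku_{i(k)}+(1-\rho_k)w_{i(k)}-b_k,$$

so that $\Psi_{t,t}=\sum_{k\le t}z_k$. Suppose $\|e\|_\infty\le\tau$. Since $u_{i(k)}-b_k=z_k+(1-\rho_k)e_{i(k)}$,

$$\Psi_{j,l}\le\sum_{k\le j}z_k+\sum_{j<k\le l}\rho_kz_k.$$

The coefficients of $z_1,\dots,z_{2K}$ on the right are nonincreasing and lie in $[0,1]$. The right side is therefore a convex combination of the partial sums $\Psi_{t,t}$, $0\le t\le2K$. Thus the maximum is attained with $j=l$.

Next, $z_k=s_{i(k)}-b_k\pm\kappa e_{i(k)}$, with the plus sign for odd $k$. The two signs cancel in every completed group, so

$$\Psi_{t,t}=\Psi_t^0+\mathbf 1[t\text{ odd}]\,\kappa e_{i(t)},\qquad \Psi_t^0=\sum_{k\le t}(s_{i(k)}-b_k).\tag{9}$$

Let $h_0=\sum_is_i-\max_t\Psi_t^0$, which does not depend on the hidden sets. In $\sum_is_i-\Psi_t^0$, each group contributes $s_i$, $0$ or $1-s_i$. Hence $h_0\ge0$ on the cube.

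Put $\delta=1/(100K)$ and $\beta=\delta/(4K)\le\tau$. Let $\bar e_i$ be $e_i$ clipped to $[-\beta,\beta]$, and define

$$R=\max_t\Psi_t^0-\max_t\big(\Psi_t^0+\mathbf 1[t\text{ odd}]\,\kappa\bar e_{i(t)}\big).$$

Then $|R|\le\kappa\beta$, and $R$ is $\kappa$-Lipschitz in $e$ for the $\ell_\infty$ norm. By (9),

$$h-R=h_0\quad\text{whenever }\|e\|_\infty\le\beta.\tag{10}$$

**Smoothing.** Fix a smooth density $\phi$ supported in $[-1,1]$ with $\int|\phi'|\le2$. Regard $h,h_0,R$ as functions of $(s,e)\in\mathbb R^{2K}$. Convolve them with $\phi$ at scale $\delta$ in every $s_i$ and at scale $\beta/2$ in every $e_i$. Mark the results by tildes.

This averages translates in $x$ of sup norm at most $\delta+\beta/2$. Consequently,

$$|\tilde h-h|\le K(\delta+\beta/2)\le\tfrac1{80}.\tag{11}$$

The bounds on $R$ give $|\partial_{s_i}\tilde R|\le2\kappa\beta/\delta=\kappa/(2K)$ and $\sum_i|\partial_{e_i}\tilde R|\le\kappa$. The vectors $\nabla s_i$ and $\nabla e_i$ are mutually orthogonal, with

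$$\|\nabla s_i\|^2=\frac1n,\qquad\|\nabla e_i\|^2=\frac1{ny_i(1-y_i)}\le\frac{16}{3n}.$$

It follows that $\|\nabla\tilde R\|^2\le6\kappa^2/n$.

Set $f=Gn\tilde h$, $f_0=Gn\tilde h_0$ and $\Delta=Gn\tilde R$. Then $f$ satisfies Assumption 5.1, $f_0$ does not depend on the hidden sets, and

$$\|\nabla\Delta\|^2\le6G^2n\kappa^2\le\frac{B^2}{dK^3}.$$

**A fixed model is balanced.** Fix $x$ in the cube. Since $e_i=(u_i-s_i)/(1-y_i)$, Hoeffding's inequality gives $\|e\|_\infty<\beta/2$, except with probability at most

$$2Ke^{-n\beta^2/128}\le2Ke^{-cd/K^5}.$$

On this event, (10) gives $f-\Delta=f_0$ near $x$, and also $h(x)\ge-\kappa\beta$. By (8) and (11),

$$f(x)-f^*\ge Gn\Big(\frac18-\frac1{40}-\kappa\beta\Big)\ge\frac{Gn}{11}\ge\frac B{22K}.\qquad∎$$

#### A.2.4. Detailed Proof of Theorem 5.9

Proposition 5.7, with identical noiseless clients, gives the lower bound $B/(64T)$. This suffices if $v=0$. Otherwise let $K=\lceil5^{1/3}K_*\rceil$. If $K>T$, then $B/K_*\le2B/T$, and it again suffices.

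Suppose $K\le T$, and take $f,f_0,\Delta$ from Proposition 5.8. Then

$$\|\nabla\Delta\|^2\le\frac{v^2}5\le\max\Big\{\frac{\sigma^2}{4NT},\ \zeta^2\Big\}.$$

There are two cases.

- If the maximum is $\zeta^2$, give every client the deterministic loss $f-\Delta$. Its bias is at most $\zeta$.
- Otherwise put $p=1/(4NT)$ and give every client $F(x;\xi)=f(x)+(\xi/p-1)\Delta(x)$, where $\xi$ is Bernoulli with mean $p$. Its gradient is unbiased, with variance at most $\|\nabla\Delta\|^2/p\le\sigma^2$.

In both cases, all $NT$ sample losses equal $f-\Delta$ with probability at least $3/4$.

Simulate the algorithm with every answer taken from $f_0$. Its at most $TQ$ models and its output are independent of $(f,\Delta)$. By a union bound and the assumption on $d$, all these points satisfy both conclusions of Proposition 5.8 with probability at least $3/4$.

With probability at least $1/2$, both events occur. The real run then coincides with the simulation, and its output has loss at least $f^*+B/(22K)$. Some fixed instance therefore has error at least $B/(44K)$.

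Since $K\le1+2K_*$, this is at least a constant times $\min\{B,B/K_*\}$. The larger of the two lower bounds is at least $c\varepsilon_*$. ∎

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Axelrod, Liu, Sidford. Near-optimal approximate discrete and continuous submodular function minimization. *SODA*, 2020.
- Bach. Submodular functions: from discrete to continuous domains. *Mathematical Programming*, 2019.
- Chakrabarty, Chen, Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization. *FOCS*, 2021.
- Chakrabarty, Graur, Jiang, Sidford. Improved lower bounds for submodular function minimization. *FOCS*, 2022.
- Chakrabarty, Graur, Jiang, Sidford. Parallel submodular function minimization. *NeurIPS*, 2023.
- Duchi, Bartlett, Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.
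- Feige, Mirrokni, Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 2011.
- Fournier et al. WASH: Train your ensemble with communication-efficient weight shuffling, then average. arXiv:2405.17517, 2024.
- Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Hu et al. Is aggregation the only choice? Federated learning via layer-wise model recombination. *KDD*, 2024.
- Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 2012.
- Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.
- Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Stobbe, Krause. Efficient minimization of decomposable submodular functions. *NeurIPS*, 2010.
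- Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 1978.
- Woodworth, Wang, Smith, McMahan, Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- Yang et al. DecFus: Decentralized layer-wise fusion with dynamic exploration and exploitation. *ICML*, 2026.
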